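\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{Smoothed Perturbation Theory for the Conjugate Gradient Method,
with an Application to Deflation and Spectral Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sensitivity of the conjugate gradient (CG) method, in exact
arithmetic, to perturbations of a symmetric positive-definite system. In the
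worst case, this sensitivity grows exponentially with the iteration index
$\ell$. We prove that such growth is exceptional. If the data depend affinely
on a standard Gaussian vector then, with probability at least $1-p$, the
$\ell$th residual is stable under \emph{every} further change of that vector of
norm at most $cp/\ell^2$, with relative Lipschitz constant $\ell^2/(cp)$. The
constant $c$ is absolute, so the dimension, the condition number, and the
eigenvalue gaps play no role. The order $\ell^2$ is optimal. In particular, on
any segment $A+tE$ that stays within a factor two of $A$, and for most $t$, the
derivative of the CG iterate is as accurate as the iterate itself, up to a
factor of order $\ell^2$. We then compare deflated CG with CG preconditioned by
the scaled spectral preconditioner, both built from $k$ leading eigenpairs of
$A$ and applied to $A+tE$. Let $E$ be Gaussian, let the scaling parameter lie in
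the upper half of its range and away from the nondeflated eigenvalues, and let
$t$ be below a threshold that depends polynomially on $k$ and $\ell$. With high
probability, and up to a factor $1+O(t)$ in the error, the preconditioned method
is then between $0$ and $k$ iterations behind deflated CG, whose setup costs $k$
matrix--vector products. Multiple eigenvalues are allowed.
\end{abstract}

\section{Introduction}

We consider symmetric positive-definite (SPD) linear systems whose matrix is a
perturbation of a reference matrix, and we ask how far the iterates of the
conjugate gradient (CG) method~\cite{HS} can move when the perturbation changes.
The question arises when information from one system is reused for another,
when a solver is differentiated with respect to a parameter, and when two
solvers are compared by viewing one as a perturbation of the other.

In the worst case, CG is very sensitive, even in exact arithmetic. Splitting an
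eigenvalue into a tight cluster can change the convergence history
drastically~\cite{Strakos,OST}. Condition numbers of Krylov
subspaces~\cite{CGK} and Jacobians of CG iterates~\cite{GTTT} can be computed
for given data, but the sensitivity may grow exponentially with the iteration
index; see Example~\ref{ex:exp}. Polynomial stability estimates are available
when the spectral measure is close to a regular one~\cite{DT,CT}. Smoothed
analysis~\cite{ST} has been applied to the number of CG
iterations~\cite{MT,CC}. We are not aware of a polynomial bound on the
sensitivity of the iterates that covers arbitrary spectra.

The absence of such a bound limits the analysis of recycling. Suppose that $k$
leading eigenpairs of $A$ are known and that a system with matrix $A(t)=A+tE$
must be solved. Deflated CG~\cite{SYEG} first spends $k$ products with $A(t)$ on
a projector. Preconditioned CG (PCG) with a spectral preconditioner has no such
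setup. The effect of inexact eigenvectors on the spectra of the two methods is
analyzed in~\cite{KR,GG}. Diouane, G\"urol, Mouhtal, and Orban~\cite{DGMO}
compare the errors themselves, for a preconditioner that maps the $k$
eigenvalues to a common value $\theta$. They bound the squared PCG error at step
$\ell+1$ by a multiple of the squared deflated error at step $\ell$, plus a
remainder containing $q^{2\ell}t^2$, where $q$ is roughly the condition number
left after deflation. Their theorem requires simple eigenvalues, and its
constants and its range of $t$ depend on the smallest gap. In their experiments,
$E$ is random, $q>10^3$, and the two methods nevertheless stay close for dozens
of iterations.

Our objective is to show that exponential sensitivity is confined to a small set
of data, and to use this fact to compare the two methods. There are three
results.
\begin{enumerate}
\item For data that depend affinely on a standard Gaussian vector, with
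probability $1-p$, the $\ell$th residual has relative Lipschitz constant
$O(\ell^2/p)$ with respect to all changes in a ball of radius of order
$p/\ell^2$ (Theorem~\ref{thm:main}). The bound is relative to the actual
residual, however small, and the order $\ell^2$ is optimal. When the whole
$n\times n$ matrix receives isotropic Gaussian noise, $\ell^2$ improves to
$\ell\min\{\ell,\sqrt n\}$, which is optimal for $n=\ell+1$.
\item On any segment $A+tE$ that stays within a factor two of $A$, and for most
$t$, the derivatives of the CG iterates converge at the same rate as the
iterates, up to a polynomial factor (Corollary~\ref{cor:line}).
\item For Gaussian $E$, small $t$, and $\theta$ as in Assumption~\ref{ass:theta},
with high probability, PCG trails deflated CG by at most $k$ iterations, up to a
factor $1+O(t)$ in the error (Theorem~\ref{thm:compare}). This estimate has no
additive remainder and no exponential constant, and it does not involve the gaps
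between eigenvalues.
\end{enumerate}

The proofs use the fact that the CG residual is a rational function of the data
of degree $O(\ell^2)$, together with anticoncentration of Gaussian polynomials.
The rotation argument in Lemma~\ref{lem:grad}, and scalar estimates of that
type, are due to Kane~\cite{Kane11,Kane14}. Kelley and Meka~\cite{KM} control
all derivatives of a polynomial of degree $m$ at a Gaussian point, which gives
stability on a ball of radius of order $p/m^3$. By treating all derivatives as
one vector, we obtain the optimal radius $p/m$. Degree-based smoothed analysis
of condition numbers, with dimension-dependent bounds, appears in~\cite{BCL}.

The paper is organized as follows. Section~\ref{sec:rational} bounds the degree
of the CG residual. Section~\ref{sec:pert} develops the perturbation analysis
and establishes its sharpness. Section~\ref{sec:compare} compares PCG with
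deflated CG, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation:}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is
the Euclidean norm of the entries of a matrix or tensor. For an SPD matrix $M$,
$\|x\|_M=\sqrt{x^\top Mx}$. For $\ell\ge1$, we write $r_\ell(M,b)$ for the
$\ell$th residual of CG applied to $Mx=b$ from the zero vector, with $r_\ell=0$
after termination. The error is $e_\ell=M^{-1}r_\ell$, and
\[
\cE_\ell(M,b):=\|e_\ell\|_M=\min_{\deg q\le\ell,\ q(0)=1}\|q(M)b\|_{M^{-1}}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. We denote by $G$ a standard Gaussian element of the space of
symmetric $n\times n$ matrices with the Frobenius inner product. Its law is
invariant under orthogonal conjugation, and there is an absolute constant
$C_0\ge1$ such that~\cite[Sec.~4.4]{Ver}
\begin{equation}\label{eq:normG}
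\Pr\bigl(\|G\|>C_0\sqrt n\bigr)\le e^{-n}.
\end{equation}
For a unit vector $u$, we set $\cT_u=\{uv^\top+vu^\top: v\in\R^n\}$.
Arithmetic is exact throughout.

\section{The conjugate gradient residual as a rational function}
\label{sec:rational}

For a symmetric matrix $M$ and a vector $b$, let $\mu_j=b^\top M^jb$ and define
\[
Q_\ell(\lambda)=\det\begin{bmatrix}
1&\lambda&\cdots&\lambda^\ell\\
\mu_0&\mu_1&\cdots&\mu_\ell\\
\vdots&\vdots&&\vdots\\
\mu_{\ell-1}&\mu_\ell&\cdots&\mu_{2\ell-1}
\end{bmatrix},\qquad D_\ell=Q_\ell(0),\qquad R_\ell=Q_\ell(M)b .
\]
Both $D_\ell$ and $R_\ell$ are polynomials in the entries of $M$ and $b$.

\begin{lemma}\label{lem:degree}
The following statements hold.
\begin{enumerate}
\item[(i)] If $M$ is SPD, then $r_\ell=R_\ell/D_\ell$ when $D_\ell\ne0$, and
$r_\ell=0$ otherwise.
\item[(ii)] $D_\ell$ and $R_\ell$ have total degree at most $(\ell+1)^2$.
\item[(iii)] For fixed $b$, they have degree at most $5\ell$ on every translate
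of every $\cT_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $K=[b,Mb,\ldots,M^{\ell-1}b]$, we have $D_\ell=\det(K^\top MK)$. If $M$ is
SPD and $D_\ell=0$, then $K$ is rank deficient and CG has terminated. For
$i<\ell$, the scalar $(M^ib)^\top R_\ell$ is a determinant with two equal rows.
Hence, if $D_\ell\neq0$, the vector $R_\ell/D_\ell$ satisfies the Galerkin
conditions that define $r_\ell$. This proves (i).

Let $\nu_i$ be the eigenvalues of $M$, and let $w_i$ be the squared coordinates
of $b$ in an orthonormal eigenbasis. Heine's formula~\cite[Sec.~2.2]{Szego}
reads
\begin{equation}\label{eq:heine}
Q_\ell(\lambda)=\sum_{|I|=\ell}\ \prod_{i\in I}w_i
\prod_{\substack{i,j\in I\\ i<j}}(\nu_i-\nu_j)^2\prod_{i\in I}(\nu_i-\lambda).
\end{equation}
Thus $D_\ell$ and $R_\ell$ are homogeneous of degree $\ell^2$ in $M$, and of
degrees $2\ell$ and $2\ell+1$ in $b$. This proves (ii).

Finally, let $\Delta\in\cT_u$ and $s\to\infty$. Since $\Delta$ has rank at most
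two, all eigenvalues of $M+s\Delta$ but two remain bounded, by Weyl's
inequalities, and these two are $O(s)$. In each term of~\eqref{eq:heine}, the
first product is bounded and the second is $O(s^{4\ell})$. The third, evaluated
at $0$ or at $M+s\Delta$, is $O(s^\ell)$. This holds for every
$\Delta\in\cT_u$, which proves (iii).
\end{proof}

The next example shows that a bounded condition number does not prevent
exponential sensitivity.

\begin{example}\label{ex:exp}
Let $A=\diag(\nu_1,\ldots,\nu_{\ell+1},10)$ with distinct $\nu_i\in[1,2]$. Let
$b$ be a unit vector whose last entry is its only zero entry, let $v$ be the last
coordinate vector, and let $E=bv^\top+vb^\top$. The moments $b^\top(A+tE)^jb$
are even in $t$, so the residual polynomial $q=Q_\ell/D_\ell$ is stationary at
$t=0$. Its roots lie in $[1,2]$, so $|q(10)|\ge4^\ell$ and $|q(\nu_i)|\le1$.
Hence $\|r_\ell(A,b)\|\le1$, whereas
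\[
\Bigl|\frac{d}{dt}\,v^\top r_\ell(A+tE,b)\Big|_{t=0}\Bigr|
=\Bigl|\sum_i b_i^2\,\frac{q(10)-q(\nu_i)}{10-\nu_i}\Bigr|\ge\frac{4^\ell-1}{9}.
\]
\end{example}

\section{Perturbation analysis}\label{sec:pert}

We first show that any polynomial map is nearly constant, in relative terms, on
a ball around a Gaussian point. We then apply this result to $D_\ell$ and
$R_\ell$.

\subsection{Polynomials near a Gaussian point}

We begin with a classical weak-type estimate in the spirit of
Loomis~\cite{Loomis}, whose proof we include for completeness.

\begin{lemma}\label{lem:trig}
Let $g$ be a real trigonometric polynomial of degree at most $m$, and let
$\phi$ be uniform on $[0,2\pi]$. Then $\Pr(|g'(\phi)|>y|g(\phi)|)\le2m/y$ for
every $y>0$.
\end{lemma}

\begin{proof}
We may assume that $g$ is not constant. Up to a constant factor,
$|g(\phi)|=\prod_j|e^{i\phi}-z_j|$, with at most $2m$ nonzero numbers $z_j$.
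Replacing $z_j$ with $1/\bar z_j$ changes only the constant, so we may assume
that $|z_j|\ge1$. The function $w(z)=\sum_j(z_j+z)/(z_j-z)$ has nonnegative real
part in the unit disk, $0<w(0)\le2m$, and
$g'/g=\frac12\operatorname{Im}w(e^{i\phi})$ wherever $g\neq0$. Consequently,
\[
v=\operatorname{Re}\frac{w}{w+2y}=\frac12+\frac{|w|^2-4y^2}{2|w+2y|^2}
\]
is harmonic and nonnegative in the disk and continuous on its closure. Moreover,
$v\ge\frac12$ where $|w|\ge2y$. By the mean value property, the probability in
question is at most $2v(0)\le2m/y$.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $\xi$ be a standard Gaussian vector in $\R^N$, and let $F$ be a real
vector-valued polynomial on $\R^N$. Then, for every $y>0$,
\begin{equation}\label{eq:weak}
\Pr\bigl(\|\nabla F(\xi)\|_F>y\|F(\xi)\|\bigr)\le W/y
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $F$ has degree at most $m$, and $W=340\,m$;
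\item[(ii)] $\xi=G$, $F$ has degree at most $m$ on every translate of every
$\cT_u$, and $W=6000\,m\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi'$ be an independent copy of $\xi$, and let $f$ be a scalar
polynomial of degree at most $m$. For every $\phi$, the pair formed by
$\xi\cos\phi+\xi'\sin\phi$ and its derivative in $\phi$ has the law of
$(\xi,\xi')$. Applying Lemma~\ref{lem:trig} to
$g(\phi)=f(\xi\cos\phi+\xi'\sin\phi)$ therefore gives
\begin{equation}\label{eq:scalar}
\Pr\bigl(|\nabla f(\xi)^\top\xi'|>y|f(\xi)|\bigr)\le2m/y .
\end{equation}
We take $f=\zeta^\top F$, where $\zeta$ is another independent standard Gaussian
vector. Condition on a value of $\xi$ in the event in~\eqref{eq:weak}, and let
$J$ be the Jacobian of $F$ there. The variable $(\zeta^\top J\xi')^2$ has mean
$\|J\|_F^2$ and second moment at most $9\|J\|_F^4$. By the Paley--Zygmund
inequality, it is at least $\|J\|_F^2/2$ with probability at least $1/36$. Also,
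$|\zeta^\top F(\xi)|>3\|F(\xi)\|$ with probability at most $0.0027$. Hence, with
conditional probability at least $1/40$, the event in~\eqref{eq:scalar} occurs
with $y/(3\sqrt2)$ in place of $y$. This gives~\eqref{eq:weak}, since
$240\sqrt2<340$.

(ii) Let the symmetric matrices $\Gamma_a$ be the gradients at $G$ of the
components of $F$, and set $\Xi=\sum_a\Gamma_a^2$, so that
$\tr\Xi=\|\nabla F(G)\|_F^2$. The orthogonal projection of $\Gamma_a$ onto
$\cT_u$ has squared norm $2\|\Gamma_au\|^2-(u^\top\Gamma_au)^2\ge\|\Gamma_au\|^2$.
Fix $u$, condition on the component of $G$ orthogonal to $\cT_u$, and apply (i)
in $\cT_u$. We obtain
\[
\Pr\Bigl(u^\top\Xi u>\frac{y^2}{2n}\|F(G)\|^2\Bigr)\le\frac{340\,m\sqrt{2n}}{y}.
\]
Now let $u$ be uniform on the sphere and independent of $G$. Given $G$, the
variable $u^\top\Xi u$ has mean $\tr\Xi/n$ and second moment at most
$3(\tr\Xi/n)^2$. It is therefore at least $\tr\Xi/(2n)$ with probability at
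least $1/12$. The claim follows, since $12\cdot340\sqrt2<6000$.
\end{proof}

The next proposition passes from the gradient to a whole ball, and loses only a
constant factor.

\begin{proposition}\label{prop:ball}
Let $\xi$, $F$, and $W$ be as in either case of Lemma~\ref{lem:grad}, and let
$\tau>0$. With probability at least $1-\sqrt2\,W\tau$,
\[
\|F(\xi+h)-F(\xi)\|\le\frac{2\|h\|}{\tau}\,\|F(\xi)\|
\qquad\text{for every $h$ with }\|h\|\le\tau .
\]
\end{proposition}

\begin{proof}
Let $\nabla^jF$ be the tensor of all partial derivatives of order $j$. We collect
these tensors in the single vector-valued polynomial
\[
\Phi=\Bigl(\frac{\tau^j}{\sqrt{j!}}\,\nabla^jF\Bigr)_{j\ge0}.
\]
Differentiation does not increase the degree in any group of variables, so
$\Phi$ satisfies the same hypothesis as $F$. With
$a_j=\tau^{2j}\|\nabla^jF(\xi)\|_F^2/j!$, we have
\[
\|\Phi(\xi)\|^2=\sum_{j\ge0}a_j,\qquad
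\tau^2\|\nabla\Phi(\xi)\|_F^2=\sum_{j\ge1}j\,a_j .
\]
By Lemma~\ref{lem:grad} with $y=1/(\sqrt2\tau)$, the second sum is at most half
of the first with probability at least $1-\sqrt2\,W\tau$. In that case,
$\sum_{j\ge1}a_j\le a_0$. Taylor's formula and the Cauchy--Schwarz inequality
then give
\[
\|F(\xi+h)-F(\xi)\|\le\sum_{j\ge1}\sqrt{a_j}\,\frac{(\|h\|/\tau)^j}{\sqrt{j!}}
\le\sqrt{a_0}\,\bigl(e^{\|h\|^2/\tau^2}-1\bigr)^{1/2}.
\]
We conclude with $a_0=\|F(\xi)\|^2$ and $e^x-1\le2x$ on $[0,1]$.
\end{proof}

\subsection{Sensitivity of the conjugate gradient method}

Consider the affine family
\begin{equation}\label{eq:family}
M(\xi)=A+\sum_{i=1}^N\xi_iE_i,\qquad b(\xi)=b+\sum_{i=1}^N\xi_if_i,
\end{equation}
where $A$ and the $E_i$ are arbitrary symmetric matrices. A fixed initial guess
and a fixed split preconditioner both preserve this form. We write
$r_\ell(\xi)$, $e_\ell(\xi)$, and $\cE_\ell(\xi)$ for the CG quantities of the
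system $M(\xi)x=b(\xi)$. Our main result follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let
$\xi$ be a standard Gaussian vector, let $L\in\R^{n\times n}$ be fixed, and let
$\ell\ge1$, $p\in(0,1)$, and $\rho=c_0p/\ell^2$. With probability at least
$1-p$,
\begin{equation}\label{eq:main}
\bigl\|L\bigl(r_\ell(\xi+h)-r_\ell(\xi)\bigr)\bigr\|
\le\frac{\|h\|}{\rho}\,\|Lr_\ell(\xi)\|
\end{equation}
for every $h$ such that $\|h\|\le\rho$ and $M(\xi)$ and $M(\xi+h)$ are SPD.

For the family $A+\sigma G$ with a fixed right-hand side, in which $h$
corresponds to a symmetric change $\Delta$ of the matrix with
$\|\Delta\|_F=\sigma\|h\|$, the same holds with
$\rho=c_0p/(\ell\min\{\ell,\sqrt n\})$.
\end{theorem}

\begin{proof}
If $D_\ell$ vanishes identically on the family, all residuals
in~\eqref{eq:main} are zero by Lemma~\ref{lem:degree}. Otherwise,
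$D_\ell(\xi)\ne0$ almost surely. We apply Proposition~\ref{prop:ball} with
$\tau=8\rho$ to $D_\ell$ and to $LR_\ell$. By Lemma~\ref{lem:degree}, we may take
$W=340(\ell+1)^2$ and, for the family $A+\sigma G$, also $W=30000\,\ell\sqrt n$.
For $c_0$ small enough, both conclusions hold with probability at least $1-p$.
Let $\|h\|\le\rho$ and $\eta=\|h\|/(4\rho)\le1/4$. Then
$|D_\ell(\xi+h)|\ge(1-\eta)|D_\ell(\xi)|>0$, and
\[
r_\ell(\xi+h)-r_\ell(\xi)=
\frac{R_\ell(\xi+h)-R_\ell(\xi)}{D_\ell(\xi+h)}
-\frac{D_\ell(\xi+h)-D_\ell(\xi)}{D_\ell(\xi+h)}\,r_\ell(\xi).
\]
After multiplication by $L$, each term has norm at most
$\eta(1-\eta)^{-1}\|Lr_\ell(\xi)\|$. Since $2\eta/(1-\eta)\le4\eta$, this
proves~\eqref{eq:main}.
\end{proof}

The increment $h$ in Theorem~\ref{thm:main} may depend on $\xi$. The theorem
therefore applies to backward errors, which is how we use it in
Section~\ref{sec:compare}. We first express it in the energy norm.

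\begin{corollary}\label{cor:energy}
Let $A$ be SPD, and consider the event of Theorem~\ref{thm:main} with
$L=A^{-1/2}$. Let $\|h\|\le\rho$, and suppose that $M=M(\xi)$ and $M'=M(\xi+h)$
lie between $A/2$ and $2A$ in the Loewner order. With
$a=\|A^{-1/2}(M'-M)A^{-1/2}\|$,
\begin{align}
\|e_\ell(\xi+h)-e_\ell(\xi)\|_A&\le\bigl(4\|h\|/\rho+2a\bigr)\|e_\ell(\xi)\|_A,
\label{eq:errvec}\\
|\cE_\ell(\xi+h)-\cE_\ell(\xi)|&\le8\bigl(\|h\|/\rho+a\bigr)\cE_\ell(\xi).
\label{eq:errnorm}
\end{align}
\end{corollary}

\begin{proof}
Denote the two errors by $e,e'$ and the two residuals by $r,r'$. Then
$M'(e'-e)=(r'-r)-(M'-M)e$, so
$\|e'-e\|_A\le2\|r'-r\|_{A^{-1}}+2a\|e\|_A$. Together with~\eqref{eq:main} and
$\|r\|_{A^{-1}}\le2\|e\|_A$, this gives~\eqref{eq:errvec}. Next,
$\|e'-e\|_{M'}\le\sqrt2\|e'-e\|_A$, $\|e\|_A\le\sqrt2\|e\|_M$, and
$\bigl|\|e\|_{M'}-\|e\|_M\bigr|\le2a\|e\|_M$. The triangle inequality
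gives~\eqref{eq:errnorm}.
\end{proof}

The case $N=1$ covers every fixed perturbation direction.

\begin{corollary}\label{cor:line}
Let $A$ be SPD and $E$ symmetric, with $A/2\preceq A+tE\preceq2A$ for
$0\le t\le T$. Let $x^\ast(t)$ solve $(A+tE)x=b+tf$, let $x_\ell(t)$ be the
$\ell$th CG iterate, and let $p\in(0,1)$. For all $t\in[0,T]$ outside a set of
measure at most $pT$,
\begin{equation}\label{eq:deriv}
\Bigl\|\frac{dx_\ell}{dt}(t)-\frac{dx^\ast}{dt}(t)\Bigr\|_A
\le\frac{C\ell^2}{pT}\,\|x_\ell(t)-x^\ast(t)\|_A .
\end{equation}
Outside another set of measure at most $pT$, the bound holds for all $\ell$
simultaneously, with $\ell^4$ in place of $\ell^2$.
\end{corollary}

\begin{proof}
Set $t=T\xi$ and apply Corollary~\ref{cor:energy} with $p/5$ in place of $p$.
The Gaussian density exceeds $1/5$ on $[0,1]$, so the exceptional values of $t$
have measure at most $pT$. The hypothesis gives
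$\|A^{-1/2}EA^{-1/2}\|\le1/T$, so $a\le|h|$. Apart from finitely many points,
$x_\ell$ coincides with a rational function of $t$. Dividing~\eqref{eq:errvec}
by $T|h|$ and letting $h\to0$ gives~\eqref{eq:deriv}. For the last claim, use
$p/(2\ell^2)$ in place of $p$ and sum over $\ell$.
\end{proof}

Thus, for most parameter values, differentiating through CG inherits the actual
convergence of CG, including any superlinear phase, up to a polynomial factor.
Example~\ref{ex:exp} shows that an exceptional set is needed, and that it may
contain the point $t=0$, around which one would naturally expand.

\subsection{Sharpness}

We call a parameter value \emph{$\rho$-unstable} if $r_\ell$ is nonzero there
and vanishes at a parameter value at distance less than $\rho$, both matrices
being SPD. At such a value, \eqref{eq:main} fails for every invertible $L$.

\begin{proposition}\label{prop:sharp}
Let $n=\ell+1$ and $\rho>0$.
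\begin{enumerate}
\item[(i)] There is a family $A+tE$ with a fixed right-hand side that satisfies
the hypothesis of Corollary~\ref{cor:line} with $T=1$, and whose $\rho$-unstable
values in $[0,1]$ have measure at least $\frac12\min\{1,\ell^2\rho\}$.
\item[(ii)] For the family $I+\sigma G$ with $0<\sigma\le1/(2C_0\sqrt n)$ and
any fixed $b\ne0$, the matrix $G$ is $\rho$-unstable with probability at least
$c\min\{1,\ell^{3/2}\rho\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $m=\lfloor n/2\rfloor\ge\ell/2$. Let $s_1,\ldots,s_n$ consist of the
numbers $i/m^2$ for $0\le i<m$, the numbers $j/m$ for $1\le j\le m$, and the
number $2$ if $n$ is odd. Take $b=[1,\ldots,1]^\top$ and
\[
A+tE=\diag\bigl(1+(s_i^2-2ts_i)/16\bigr).
\]
Then $A\succeq I$ and $\|E\|\le1/4$. The residual $r_\ell$ vanishes exactly when
two diagonal entries coincide, that is, at the finitely many points
$t=(s_i+s_j)/2$ with $i\ne j$. These include the $m^2$ points $j/(2m^2)$ with
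$m\le j<m^2+m$. The open intervals of half-width $\min\{\rho,1/(4m^2)\}$ around
them are disjoint and lie in $[0,1]$, which proves (i).

(ii) Let $g_1>\cdots>g_n$ be the eigenvalues of $G$. The coordinates
$b_1,\ldots,b_n$ of $b$ in the eigenbasis may be taken uniform on a sphere and
independent of the eigenvalues. In particular, $r_\ell\ne0$ almost surely when
the matrix is SPD. The angles $\phi_j=\arctan|b_{2j-1}/b_{2j}|$, for
$j\le m=\lfloor n/2\rfloor$, are independent and uniform on $[0,\pi/2]$.
Rotating the $j$th pair of eigenvectors through $\phi_j$ in the appropriate
direction makes one of them orthogonal to $b$, so that $r_\ell$ vanishes. This
rotation preserves the eigenvalues and changes $G$ by
$\sqrt2\,(g_{2j-1}-g_{2j})\sin\phi_j$ in Frobenius norm.

By~\eqref{eq:normG}, $\|G\|\le C_0\sqrt n$ with probability at least $1/2$. The
matrix is then SPD, and at least $m/2$ of the gaps $g_{2j-1}-g_{2j}$ are at most
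$4C_0\sqrt n/m\le12C_0/\sqrt n$. Each of these pairs independently yields a
change smaller than $\rho$ with probability at least $\min\{1,c\rho\sqrt n\}$.
Since $m\ge n/3$, (ii) follows.
\end{proof}

Because the Gaussian density is bounded below on $[0,1]$, part (i) shows that
the radius $p/\ell^2$ in Theorem~\ref{thm:main} is optimal, up to a constant,
for small $p$. Part (ii) does the same for the second radius when $n=\ell+1$.

\section{Deflated CG and PCG for a Gaussian perturbation}\label{sec:compare}

Let $A$ be SPD with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ of arbitrary
multiplicities, and let $1\le k<n$. Let $[S_k,\bar S_k]$ be a corresponding
orthonormal eigenbasis, with $\Lambda_k=\diag(\lambda_1,\ldots,\lambda_k)$ and
$\bar\Lambda_k=\diag(\lambda_{k+1},\ldots,\lambda_n)$. We consider $A(t)x=b$,
where $A(t)=A+tE$, with solution $x^\ast(t)$. The two methods are those
of~\cite{DGMO}, with the initial guess $z_0=S_k\Lambda_k^{-1}S_k^\top b$.

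Deflated CG forms $V=A(t)S_k$ and $P=I-V(S_k^\top V)^{-1}S_k^\top$. It applies
CG to $PA(t)z=Pb$ from $z_0$, and returns
$x_\ell^{[D]}=S_k(S_k^\top V)^{-1}S_k^\top b+P^\top z_\ell$. PCG uses
\[
U^\theta=I+S_k\bigl(\sqrt\theta\,\Lambda_k^{-1/2}-I\bigr)S_k^\top .
\]
It applies CG to $U^\theta A(t)U^\theta y=U^\theta b$ from
$y_0=(U^\theta)^{-1}z_0$, and returns $x_\ell^{[P]}=U^\theta y_\ell$. We denote
the errors by
\[
\cE_\ell^{[D]}=\|x^\ast(t)-x_\ell^{[D]}\|_{A(t)},\qquad
\cE_\ell^{[P]}=\|x^\ast(t)-x_\ell^{[P]}\|_{A(t)}.
\]

\begin{assumption}\label{ass:theta}
The scaling parameter satisfies $(\lambda_k+\lambda_n)/2\le\theta\le\lambda_k$
and $\delta:=\min_{i>k}|\theta-\lambda_i|>0$. Moreover, $\bar S_k^\top b\ne0$,
and we set $\beta:=\|b\|/\|\bar S_k^\top b\|$.
\end{assumption}

The two endpoints of this range are the scalings recommended in~\cite{DGMO}.
Note that $\delta\le\lambda_k$ and $\beta\ge1$.

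\subsection{A backward error representation}

We work in the basis $[S_k,\bar S_k]$, in which $b$ has blocks $b_1,b_2$ and
$tE$ has blocks $F_{11}$, $F_{21}^\top$, $F_{21}$, $F_{22}$. Define
\begin{equation}\label{eq:base}
M=\bar\Lambda_k+F_{22},\qquad r=b_2-F_{21}\Lambda_k^{-1}b_1 .
\end{equation}
The following deterministic lemma shows that, apart from a cluster of $k$
eigenvalues, both methods are CG applied to second-order perturbations of the
pair $(M,r)$.

\begin{lemma}\label{lem:backward}
Let Assumption~\ref{ass:theta} hold, and let
$\|tE\|\le\omega\le\frac18\min\{\lambda_n,\delta/\beta\}$. There are SPD
matrices $M_D,M_P$ of order $n-k$ and vectors $r_D,r_P$ such that:
\begin{enumerate}
\item[(i)] $\cE_\ell^{[D]}=\cE_\ell(M_D,r_D)$ for every $\ell$;
\item[(ii)] in some orthonormal basis, $U^\theta A(t)U^\theta=\diag(M_c,M_P)$
and the initial residual of the preconditioned system is $(r_c,r_P)$, where the
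$k$ eigenvalues of $M_c$ lie within $2\omega$ of $\theta$, those of $M_P$ lie in
$[\lambda_n-2\omega,\lambda_{k+1}+2\omega]$, and
$\|r_c\|\le5\omega\|b\|/\delta$;
\item[(iii)] for $(\widetilde M,\widetilde r)$ equal to $(M_D,r_D)$ or
$(M_P,r_P)$, there are a symmetric $\Delta$ and $\gamma>0$ such that, for every
$\ell$,
\[
\cE_\ell(\widetilde M,\widetilde r)=\gamma\,\cE_\ell(M+\Delta,r),\qquad
\|\Delta\|_F\le C\sqrt k\,\lambda_k\varphi,\qquad|\gamma-1|\le6\varphi,
\]
where $\varphi=\beta\omega^2/\delta^2\le1/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|r-b_2\|\le\omega\|b\|/\lambda_k\le\|b_2\|/8$, we have
$\|b\|\le2\beta\|r\|$ and $\|r\|\le2\|b\|$.

We first treat deflated CG. With $M_{11}=\Lambda_k+F_{11}$, a block computation
shows that $PA(t)=\diag(0,M_D)$ and that the initial residual is $(0,r_D)$,
where
\[
M_D=M-F_{21}M_{11}^{-1}F_{21}^\top,\qquad r_D=b_2-F_{21}M_{11}^{-1}b_1 .
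\]
The identities $x^\ast(t)-x_\ell^{[D]}=P^\top(x^\ast(t)-z_\ell)$ and
$PA(t)P^\top=PA(t)$ give (i); see also~\cite[Sec.~2]{DGMO}. Since
$\|M_{11}^{-1}\|\le2/\lambda_k$, we have
$\|M_D-M\|_F\le2\sqrt k\,\omega^2/\lambda_k$ and
\[
\|r_D-r\|=\|F_{21}\Lambda_k^{-1}F_{11}M_{11}^{-1}b_1\|
\le2\omega^2\|b\|/\lambda_k^2\le4\varphi\|r\| .
\]

We next treat PCG. Let $Z=\sqrt\theta\,\Lambda_k^{-1/2}$, so that $\|Z\|\le1$.
The preconditioned matrix and the initial residual are
\[
B=\begin{bmatrix}H&K^\top\\K&M\end{bmatrix},\qquad
\begin{bmatrix}r_1\\r\end{bmatrix},
\]
where $H=\theta I+ZF_{11}Z$, $K=F_{21}Z$, and $r_1=-ZF_{11}\Lambda_k^{-1}b_1$.
Thus $\|H-\theta I\|\le\omega$, $\|K\|\le\omega$, and
$\|r_1\|\le\omega\|b\|/\lambda_k$. Following Stewart~\cite{Stewart}, we decouple
the blocks through a Riccati equation. Because
$\|(M-\theta I)^{-1}\|\le8/(7\delta)$ and $2\omega/\delta\le1/4$, the map
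\[
X\mapsto\bigl(K^\top+(H-\theta I)X-XKX\bigr)(M-\theta I)^{-1}
\]
sends the ball $\|X\|\le2\omega/\delta$ in $\R^{k\times(n-k)}$ into itself. By
Brouwer's theorem, it has a fixed point $X$. For this $X$,
\[
B\begin{bmatrix}X\\I\end{bmatrix}=\begin{bmatrix}X\\I\end{bmatrix}(M+KX),\qquad
B\begin{bmatrix}I\\-X^\top\end{bmatrix}
=\begin{bmatrix}I\\-X^\top\end{bmatrix}(H-K^\top X^\top),
\]
where the second identity holds because the orthogonal complement of an
invariant subspace of $B$ is invariant. We orthonormalize the two bases. With
$Y=(I+X^\top X)^{-1/2}$, this gives
\[
M_P=Y^{-1}(M+KX)Y,\qquad r_P=Y(r+X^\top r_1),\qquad
r_c=(I+XX^\top)^{-1/2}(r_1-Xr),
\]
and $M_c$ is similar to $H-K^\top X^\top$. The Bauer--Fike theorem and the
bounds on $X$, $r_1$, and $r$ prove (ii). The matrices $Y-I$ and $Y^{-1}-I$ have
rank at most $k$ and norm at most $2\omega^2/\delta^2$. Since
$\|M\|\le2\lambda_k$ and
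\[
M_P-M=(Y^{-1}-I)MY+M(Y-I)+Y^{-1}KXY,
\]
we obtain $\|M_P-M\|_F\le C\sqrt k\,\lambda_k\varphi$. Moreover,
$\|r_P-r\|\le(2+4\beta)(\omega/\delta)^2\|r\|\le6\varphi\|r\|$.

It remains to move the change of right-hand side into the matrix. For both
pairs, $\|\widetilde r-r\|\le6\varphi\|r\|$ and $\|\widetilde M\|\le2\lambda_k$.
There is a plane rotation $O$ with $\|O-I\|_F\le12\varphi$ and
$O\widetilde r=\gamma r$, where $|\gamma-1|\le6\varphi$. Then
$\cE_\ell(\widetilde M,\widetilde r)=\gamma\,\cE_\ell(O\widetilde MO^\top,r)$,
and $\Delta=O\widetilde MO^\top-M$ satisfies (iii).
\end{proof}

\subsection{Comparison between PCG and deflated CG}

We now take $E=G/\sqrt{n(n+1)/2}$, so that $\|E\|_F^2$ has mean one. The noise
in $M$ is of first order in $t$, whereas the backward errors of
Lemma~\ref{lem:backward} are of second order. For small $t$, they therefore fall
inside the ball of Theorem~\ref{thm:main}.

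\begin{theorem}\label{thm:compare}
There is an absolute constant $C_1$ with the following property. Let
Assumption~\ref{ass:theta} hold, let $E$ be Gaussian as above, and let
$\ell\ge1$, $p\in(0,1)$, and $t>0$. Suppose that
\[
\omega:=\frac{2C_0t}{\sqrt n}\le\frac{\lambda_n}{8},\qquad
\eta:=C_1\,\frac{\beta\lambda_k}{\delta^2}\,\frac{\sqrt k\,\ell^2}{p}\,t\le1 .
\]
Then, with probability at least $1-p-e^{-n}$, the matrix $A(t)$ is SPD and
\begin{equation}\label{eq:compare}
\frac{\cE_{\ell+k}^{[P]}}{1+\eta}\le\cE_\ell^{[D]}\le(1+\eta)\,\cE_\ell^{[P]} .
\end{equation}
On the same event, for $0\le j<k$,
\begin{equation}\label{eq:few}
\cE_{\ell+j}^{[P]}\le(1+\eta)\,\cE_\ell^{[D]}
+3\Bigl(\frac{2\theta}{\lambda_n}\Bigr)^{\ell}
\Bigl(\frac{2\omega}{\theta}\Bigr)^{j+1}\frac{\sqrt\theta\,\|b\|}{\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We first identify the event, then compare the two reduced problems, and finally
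account for the cluster.

\emph{Step 1.} Write $tE=\sigma G$, so that $t/n\le\sigma\le\sqrt2\,t/n$. Then
$\sigma\le\omega$ and $\omega^2\le4C_0^2\sigma t$. By~\eqref{eq:normG},
$\|tE\|\le\omega$ with probability at least $1-e^{-n}$. If $C_1$ is large
enough, $\eta\le1$ implies $\omega\le\delta/(8\beta)$, so
Lemma~\ref{lem:backward} applies on this event.

Conditionally on $F_{11}$ and $F_{21}$, the vector $r$ in~\eqref{eq:base} is
fixed, and $F_{22}/\sigma$ is a standard Gaussian symmetric matrix of order
$n-k$. We apply Theorem~\ref{thm:main} to $M=\bar\Lambda_k+F_{22}$, with
$L=\bar\Lambda_k^{-1/2}$ and $\rho=c_0p/\ell^2$. Its event and the event
$\|tE\|\le\omega$ hold together with probability at least $1-p-e^{-n}$. We work
on their intersection.

\emph{Step 2.} Let $\|\Delta\|_F\le\sigma\rho$. Then $M$ and $M+\Delta$ are
within $2\omega\le\lambda_n/4$ of $\bar\Lambda_k$, and the quantity $a$ in
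Corollary~\ref{cor:energy} is at most
$\|\Delta\|_F/\lambda_n\le\|\Delta\|_F/(\sigma\rho)$. By~\eqref{eq:errnorm},
\[
|\cE_\ell(M+\Delta,r)-\cE_\ell(M,r)|
\le\frac{16\|\Delta\|_F}{\sigma\rho}\,\cE_\ell(M,r).
\]
For the two matrices $\Delta$ of Lemma~\ref{lem:backward}(iii),
\[
\frac{\|\Delta\|_F}{\sigma\rho}
\le C\,\frac{\sqrt k\,\lambda_k\beta\omega^2}{\delta^2\sigma}\,\frac{\ell^2}{p}
\le\frac{C\eta}{C_1}.
\]
Likewise, $|\gamma-1|\le6\varphi\le C\eta/C_1$, because $\sigma\le\lambda_k$.
If $C_1$ is large enough, both $\cE_\ell^{[D]}$ and
$\cE':=\cE_\ell(M_P,r_P)$ thus differ from $\cE_\ell(M,r)$ by at most
$\frac\eta4\cE_\ell(M,r)$. Since $(1+\eta/4)/(1-\eta/4)\le1+\eta$,
\begin{equation}\label{eq:two}
\frac{\cE'}{1+\eta}\le\cE_\ell^{[D]}\le(1+\eta)\,\cE' .
\end{equation}

\emph{Step 3.} By Lemma~\ref{lem:backward}(ii), for every $m$,
\begin{equation}\label{eq:split}
\bigl(\cE_m^{[P]}\bigr)^2=\min_{\deg q\le m,\ q(0)=1}
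\Bigl(\|q(M_c)r_c\|_{M_c^{-1}}^2+\|q(M_P)r_P\|_{M_P^{-1}}^2\Bigr).
\end{equation}
Dropping the first term gives $\cE_\ell^{[P]}\ge\cE'$. Let $q_\ell$ be the CG
residual polynomial that attains $\cE'$, and let $\theta_1,\ldots,\theta_k$ be
the eigenvalues of $M_c$. Every eigenvalue $\lambda$ of $M_P$ satisfies
\[
0<\lambda\le\lambda_k+2\omega\le2\theta-\lambda_n+2\omega\le2(\theta-2\omega).
\]
Hence $|1-\lambda/\theta_i|\le1$ and $|1-\lambda/\theta|\le1$. The polynomial
$q_\ell(\lambda)\prod_i(1-\lambda/\theta_i)$ annihilates the first term
of~\eqref{eq:split}, and gives $\cE_{\ell+k}^{[P]}\le\cE'$. Together
with~\eqref{eq:two}, this proves~\eqref{eq:compare}.

For~\eqref{eq:few}, we use $q_\ell(\lambda)(1-\lambda/\theta)^j$
in~\eqref{eq:split}. The roots of $q_\ell$ are at least $\lambda_n-2\omega$, so
$|q_\ell(\theta_i)|\le(2\theta/\lambda_n)^\ell$. In addition,
$|1-\theta_i/\theta|\le2\omega/\theta$ and
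$\|r_c\|_{M_c^{-1}}\le6\omega\|b\|/(\delta\sqrt\theta)$. The result follows
from~\eqref{eq:two}.
\end{proof}

The only spectral separation in Theorem~\ref{thm:compare} is the distance from
$\theta$ to the nondeflated eigenvalues, and $\eta$ does not depend on $n$. By a
union bound, the conclusions hold for all $\ell\le\ell_{\max}$ at once if
$\ell^2$ is replaced with $\ell_{\max}^3$ in $\eta$. Unlike the theorem
of~\cite{DGMO}, which holds for every $E$, this result uses the randomness of
the perturbation.

An exponential factor survives only in~\eqref{eq:few}, where it comes from the
cluster at $\theta$. Each additional iteration multiplies that term by
$O(t/(\theta\sqrt n))$, and $k$ additional iterations remove it. This is
consistent with the short, late delays reported in~\cite{DGMO}.

The delay $k$ in~\eqref{eq:compare} cannot be reduced in general. Take
$S_k^\top b=0$ and $\ell=n-k$, so that $\cE_\ell^{[D]}=0$. As $G$ varies,
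$B=U^\theta A(t)U^\theta$ ranges over all symmetric matrices. Hence
$\det[b,Bb,\ldots,B^{n-1}b]$ is a nonzero polynomial in $G$, and
$\cE_{\ell+k-1}^{[P]}>0$ almost surely on the event that $A(t)$ is SPD.

\subsection{Computational cost}

Deflated CG needs $k$ products with $A(t)$ to form $V$ and one product per
iteration, so $x_\ell^{[D]}$ costs $\ell+k$ products. PCG needs one product for
its initial residual and one per iteration, so $x_{\ell+k}^{[P]}$ costs
$\ell+k+1$ products. On the event of Theorem~\ref{thm:compare}, building the
projector for this system therefore saves at most one product, up to the factor
$1+\eta$ in the error. When the last term of~\eqref{eq:few} is below the target
accuracy for some $j\ll k$, PCG saves nearly the whole setup cost.

\section{Conclusion}\label{sec:conclusion}

We showed that the exponential sensitivity of CG in exact arithmetic is an
exceptional event. At a Gaussian point of any affine family of systems, the
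$\ell$th residual is, with high probability, stable in relative terms on a ball
of radius of order $\ell^{-2}$. This order is optimal and is independent of the
dimension and the spectrum. The result gives polynomial error bounds for
differentiation through CG at most parameter values. It also shows that, under
small Gaussian perturbations and Assumption~\ref{ass:theta}, the scaled spectral
preconditioner essentially matches deflation at equal cost.

Two questions remain open. For isotropic noise and $n\gg\ell$, we do not know
whether $\ell^2$ can be lowered to $\ell^{3/2}$, the order that we proved
optimal for $n=\ell+1$. We also expect that the dependence of $\eta$ on $\beta$
and $\lambda_k/\delta$ can be improved.

\end{document}
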